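# How Small Can the Constant Likelihood of Doctrinal Paradox Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Xia proved that, for quota rules with one conclusion and a closed, strictly positive set of vote distributions, the smoothed likelihood of the doctrinal paradox is $0$, $\exp(-\Theta(n))$, $\Theta(n^{-1/2})$ or $\Theta(1)$. They asked what happens on general agendas, and they left the constant in the last case unspecified.

We show that the same four cases are exhaustive on every finite agenda, and we determine how small the constant can be. Suppose that each agent casts each consistent judgement with probability at least $\epsilon$. Then, in the $\Theta(1)$ case, the likelihood for large $n$ is at least
$$\epsilon^{(1/8+o(1))\log_2(1/\epsilon)},$$
where $o(1)\to0$ as $\epsilon\to0$, uniformly over all agendas and quota rules. If no two propositions are equivalent up to negation, polynomially many agents in $1/\epsilon$ suffice. The coefficient $1/8$ is optimal already for i.i.d. votes, the majority rule, and one conjunctive conclusion.

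## 1 Introduction

A group that votes separately on logically related propositions can contradict itself even when none of its members does. This is the *doctrinal paradox* [5].

**Example 1 (Doctrinal paradox).** A proposal should be funded exactly when it is both new and feasible. Each referee below respects this requirement, but their majority does not.

| | New | Feasible | Fund |
|---|---|---|---|
| Referee 1 | 1 | 1 | 1 |
| Referee 2 | 1 | 0 | 0 |
| Referee 3 | 0 | 1 | 0 |
| Majority | 1 | 1 | 0 |

Extending work of List [4], Liu and Xia [1] classified the likelihood of the paradox among $n$ agents into four cases. It vanishes in three of them, and in the fourth it is $\Theta(1)$. That constant may depend on the propositions, their logical connection, the thresholds and the noise. In particular, the classification does not rule out a constant that is exponentially small in the number of possible judgements. This leads to our question.

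***If the doctrinal paradox does not vanish, how rare can it be?***

**Our Model.** We use the smoothed framework of Xia [2], as in [1]. An adversary assigns to each agent a distribution from a closed set $\Pi$, in order to maximize or minimize the probability of a paradox. The votes are then drawn independently. Every distribution in $\Pi$ gives every consistent judgement probability at least $\epsilon$. We allow any quota rule and any finite agenda without constant propositions. Logarithms are to base 2.

**Our Contributions.** Theorem 1 extends the four cases to all such agendas, which answers the first open question in [1]. Our main result concerns the last case.

**Theorem 2 (Smallest Constant, Informal).** *Over all instances in the $\Theta(1)$ case, the smallest limiting max-smoothed likelihood is $\epsilon^{\frac18\log(1/\epsilon)\pm O(1)}$. The smallest limiting min-smoothed likelihood is $\epsilon^{(1/8+o(1))\log(1/\epsilon)}$.*

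Thus the constant in [1] can be bounded in terms of the noise alone. The best such bound is quasi-polynomial, and no bound polynomial in $\epsilon$ holds. The formal theorem also gives the leading dependence on the number of consistent judgements. Theorem 3 gives a lower bound with the same leading term for all $n\ge C\epsilon^{-20}$, provided that no two propositions are equivalent up to negation.

**Proof techniques.** In the Gaussian limit, paradoxes are cells of a hyperplane arrangement. If they are very rare, then crossing a nearby hyperplane must often lead from one consistent outcome to another. Consistent outcomes are also possible votes. Each such pair therefore adds variance in one coordinate, and this variance keeps the paradoxical cells from being too thin.

**Related Work and Discussions.** The closest results are [1] and Xia's polyhedral theorem [3]. For rational thresholds, the latter applies to general agendas. It expresses the exponent of $n$ through dimensions of cones, but does not determine which exponents occur in judgement aggregation or how large the constants are.

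Approximate judgement aggregation [6, 7, 8, 9] studies arbitrary proposition-wise rules under i.i.d. votes, with bounds that depend on the agenda. In particular, Alekseev and Filmus [9] treat every agenda. Their argument uses predicates whose proper projections are full, and coordinates that can be flipped while preserving consistency. Both notions appear in our proofs, where we need to count the flips. Quantitative Arrow theorems [10, 11] concern the agenda of rankings. We treat a narrower class of rules than these papers do, and obtain sharp bounds that are uniform over agendas.

Our tools are classical. They include maximum-volume selection, as in Auerbach's lemma and barycentric spanners [12], the balancing of vectors by random signs, and Zaitsev's Gaussian approximation [13].

## 2 Preliminaries

**Basics of Judgement Aggregation.** An *agenda* on $k$ propositions is a nonempty set $X\subseteq\{0,1\}^k$ of *consistent* judgements, with no constant coordinate. The model of [1] with $p$ premises is $X=\{(\omega,f(\omega)):\omega\in\{0,1\}^p\}$.

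Two propositions $i\ne j$ are *equivalent* if $x_i=x_j$ throughout $X$, or $x_i=1-x_j$ throughout $X$. An agenda with no equivalent pair is *irredundant*. The agendas of [1] are irredundant whenever $f$ depends on at least two premises.

**Quota Rules.** For a profile $P\in X^n$, let $N_i$ be the number of agents who accept proposition $i$. A quota rule $r$ has thresholds $q_i\in[0,1]$ and tie-breaking values $d_i\in\{0,1\}$. Its $i$-th output is $1$, $d_i$ or $0$ according as $N_i$ is greater than, equal to or less than $q_in$.

Negating proposition $i$ replaces $(x_i,q_i,d_i)$ by $(1-x_i,1-q_i,1-d_i)$ and does not change the problem. We may therefore assume that equivalent propositions are identical on $X$. Identical propositions with the same threshold are *twins*.

**Doctrinal Paradox.** A profile $P$ is a paradox if $r(P)\notin X$. For a nonempty set $\Pi$ of distributions on $X$, define
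$$\mathrm{DP}^{\max}(n)=\sup_{\vec\pi\in\Pi^n}\Pr_{P\sim\vec\pi}(r(P)\notin X),\qquad \mathrm{DP}^{\min}(n)=\inf_{\vec\pi\in\Pi^n}\Pr_{P\sim\vec\pi}(r(P)\notin X).$$
The set $\Pi$ is *$\epsilon$-positive* if $\pi(x)\ge\epsilon>0$ for all $\pi\in\Pi$ and $x\in X$. This forces $|X|\le1/\epsilon$. We write $\mathrm{CH}(\Pi)$ for the convex hull, and $\pi[i]=\Pr_{x\sim\pi}(x_i=1)$.

## 3 Characterization of the Smallest Constant Likelihood

**Intuition.** Take $t$ premises, and let almost every agent accept exactly half of them. Positivity forces a mass of about $2^t\epsilon$ onto the other judgements. The total support for the premises then fluctuates about $\sqrt{2^t\epsilon}$ times as much as it would under uniform votes. All premises win a majority only inside a small simplex, whose probability is about $(2^t\epsilon)^{t/2}$. This is smallest when $2^t=\epsilon^{-1/2}$. We will show that no agenda does substantially better.

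We first identify the $\Theta(1)$ case. Refinements are taken from [1].

**Definition 1 (Critical and split distributions).** A vector $\alpha\in\{0,1\}^k$ is a *refinement* of a distribution $\pi$ if $\alpha_i=1$ whenever $\pi[i]>q_i$, and $\alpha_i=0$ whenever $\pi[i]<q_i$. We call $\pi$

- *critical* if it has a refinement outside $X$ that gives equal values to twins;
- *$n$-split* if there are twins $i,j$ with $d_i\ne d_j$, $\pi[i]=q_i$ and $q_in\in\mathbb Z$.

**Definition 2 (Conditions).**

- $\kappa_1$: no profile of $n$ votes is a paradox.
- $\kappa_2$: every $\pi\in\mathrm{CH}(\Pi)$ is neither critical nor $n$-split.
- $\kappa_3$: some $\pi\in\mathrm{CH}(\Pi)$ is neither critical nor $n$-split.
- $\kappa_4$: no $\pi\in\mathrm{CH}(\Pi)$ is critical.
- $\kappa_5$: some $\pi\in\mathrm{CH}(\Pi)$ is not critical.

**Theorem 1 (General Agendas).** *Fix an agenda, a quota rule, and a closed $\epsilon$-positive set $\Pi$. For all sufficiently large $n$,*
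$$\mathrm{DP}^{\max}(n)=\begin{cases}0&\text{if }\kappa_1,\\ e^{-\Theta(n)}&\text{else if }\kappa_2,\\ \Theta(n^{-1/2})&\text{else if }\kappa_4,\\ \Theta(1)&\text{otherwise,}\end{cases}\qquad \mathrm{DP}^{\min}(n)=\begin{cases}0&\text{if }\kappa_1,\\ e^{-\Theta(n)}&\text{else if }\kappa_3,\\ \Theta(n^{-1/2})&\text{else if }\kappa_5,\\ \Theta(1)&\text{otherwise.}\end{cases}$$
*For large $n$, the last case holds exactly when $\kappa_4$ (respectively, $\kappa_5$) fails.*

The constants in Theorem 1 depend on the instance. In all other statements they are absolute. Put $L=\log(1/\epsilon)$. For real $p$ with $2\le p\le L$, put
$$\Phi=\Phi(p,L)=\max_{0\le t\le p}\frac{t(L-t)}2=\begin{cases}p(L-p)/2&\text{if }p\le L/2,\\ L^2/8&\text{if }p\ge L/2.\end{cases}$$
Let $\gamma^{\max}(p,\epsilon)$ be the infimum of $\liminf_n\mathrm{DP}^{\max}(n)$ over all instances in the $\Theta(1)$ case with $|X|\le2^p$ and with $\Pi$ closed and $\epsilon$-positive. Define $\gamma^{\min}(p,\epsilon)$ in the same way. Taking $p=L$ places no restriction on the agenda.

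**Theorem 2 (Smallest Constant).** *For $2\le p\le L$,*
$$\Phi-O(L)\ \le\ \log\frac1{\gamma^{\max}(p,\epsilon)}\ \le\ \Phi+O(L),$$
$$\Phi-O(L)\ \le\ \log\frac1{\gamma^{\min}(p,\epsilon)}\ \le\ \Phi+O\Big(L+\frac{p^2}{\log p}\Big).$$
*Both left inequalities are witnessed by i.i.d. votes, the majority rule, and at most $p$ premises with their conjunction as the conclusion.*

Since $\Phi\ge pL/8$, both logarithms equal $(1\pm O(1/\log p))\Phi$, uniformly in $\epsilon$.

**Theorem 3 (Polynomially Many Agents).** *There is an absolute constant $C$ with the following property. Let $2\le p\le L$, let $X$ be irredundant with $|X|\le2^p$, let $r$ be a quota rule, and let $\Pi$ be $\epsilon$-positive. If $\kappa_4$ fails, then*
$$\mathrm{DP}^{\max}(n)\ge2^{-\Phi-C(L+p^2/\log p)}\qquad\text{for every }n\ge C\epsilon^{-20}.$$
*If $\kappa_5$ fails, the same bound holds for $\mathrm{DP}^{\min}(n)$.*

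### 3.1 Applications of the Theorems

Under *impartial culture*, the votes are independent and uniform on $X$.

**Corollary 4 (A gap under impartial culture).** *For every agenda with $m\ge4$ consistent judgements and every quota rule, the limiting probability of a paradox under impartial culture is either $0$ or at least $m^{-\frac18\log m-O(1)}$. For every even $m\ge256$, there is such an agenda on which the majority rule has a positive limit of at most $m^{-\frac18\log m+O(1)}$.*

**Example 2 (Some power of $1/\epsilon$ is needed in Theorem 3).** Take the agenda of Example 1 and $\epsilon\le1/4$. Give $(1,1,1)$ probability $1-3\epsilon$ and each other consistent judgement probability $\epsilon$. Set every threshold to $1-5\epsilon/2$. This distribution is critical, because its refinement is $(1,1,0)$. Yet for $n<2/(5\epsilon)$ the rule accepts exactly the unanimously supported propositions, so no paradox occurs.

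### 3.2 Proof Sketch of the Theorems

The main work is the Gaussian lower bound behind Theorem 3.

**Step 1** selects a maximum-volume set of $s$ propositions whose fluctuations are large compared with their margins. Unless the paradox is already likely enough, each of them is the sole difference within at least $2^{s-1}$ pairs of consistent judgements.

**Step 2** uses the resulting variance to control these $s$ propositions, at a cost of about $(2^s\epsilon)^{s/2}$.

**Step 3** handles the remaining randomness. If it has few significant directions, we confine all of them. If it has many, it produces more outcomes than $X$ contains. Either alternative has a cost of lower order.

Appendix A carries out these steps. Appendix B derives Theorem 1, and Appendix C proves Theorem 2 and Corollary 4.

## 4 Conclusions and Future Work

Under strict positivity, general agendas add no new rates to those of Liu and Xia, and a non-vanishing likelihood is at least quasi-polynomial in the noise level. For the max-adversary, our bounds match up to a factor polynomial in $1/\epsilon$. For the min-adversary, they match only in the leading term of the exponent. Can the term $p^2/\log p$ be removed? What is the smallest power of $1/\epsilon$ that works in Theorem 3?

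---

## A Proof of Theorem 3

### A.1 Tools

Let $\Sigma$ be a convex combination of covariance matrices of $\epsilon$-positive distributions on $X$. Write $\Sigma$ as the Gram matrix of vectors $a_1,\dots,a_k\in\mathbb R^k$. Then $\|a_i\|\le1$. A variance is the least mean squared distance to a constant, so
$$\Big\|\sum_ic_ia_i\Big\|^2\ge\epsilon\min_{b\in\mathbb R}\sum_{x\in X}(c\cdot x-b)^2\qquad\text{for all }c\in\mathbb R^k.\tag{1}$$

A *$j$-edge* is a pair of elements of $X$ that differ only in coordinate $j$. Distinct $j$-edges are disjoint, and each contributes at least $c_j^2/2$ to the sum in (1). Put $\sigma_s=\frac12\sqrt{2^s\epsilon}$. If $X$ has at least $2^{s-1}$ $j$-edges, then
$$\Big\|\sum_ic_ia_i\Big\|\ge\sigma_s|c_j|\qquad\text{for all }c.\tag{2}$$
For $0\le s\le p$ we have
$$\sqrt\epsilon/2\le\sigma_s\le1/2,\qquad \sigma_s^{\,s}\ge2^{-\Phi-p}.\tag{3}$$

If $X$ is irredundant, its projection onto any two coordinates $i\ne j$ has at least three points. Hence some two judgements agree on $j$ and differ on $i$, and (1) gives
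$$\|a_i\|\ge\operatorname{dist}(a_i,\mathbb Ra_j)\ge\sqrt{\epsilon/2}.\tag{4}$$

**Lemma 5 (Cubes).** *A cube in $\mathbb R^d$ with centre $v$ and side $\lambda\le1$ has standard Gaussian measure at least $e^{-\|v\|^2/2}(\lambda/3)^d$.*

*Proof.* The centred cube has measure at least $(\lambda/3)^d$. Translation multiplies the density at $z$ by $e^{-\|v\|^2/2}e^{-\langle v,z\rangle}$. The second factor averages to at least $1$ over each pair $\pm z$. ∎

**Lemma 6 (Maximum volume).** *Given finitely many vectors $b_i$ and $\theta>0$, there is a set $S$ of indices such that:*

*(a) each $b_j$ with $j\in S$ is at distance at least $\theta$ from the span of the other vectors indexed by $S$;*

*(b) each $b_i$ with $i\notin S$ equals $\sum_{j\in S}c_{ij}b_j+w_i$, where $|c_{ij}|\le1$, $\|w_i\|\le\theta$, and $w_i$ is orthogonal to every $b_j$ with $j\in S$.*

*Proof.* Maximize $\theta^{-|S|}$ times the volume of the parallelepiped spanned by $(b_j)_{j\in S}$. The empty set has value $1$, so a maximizer is linearly independent. Deleting an index gives (a). Adding $i$ bounds $\|w_i\|$. Replacing $j$ by $i$ multiplies the volume by at least $|c_{ij}|$, so $|c_{ij}|\le1$. ∎

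We also use the following fact. In the basis dual to a linearly independent family, the $j$-th vector has norm $1/\tau_j$, where $\tau_j$ is the distance from the $j$-th member of the family to the span of the others.

### A.2 The Gaussian lower bound

Let $p_0$ be a sufficiently large absolute constant, and put $\eta=\epsilon^5$. Let $\xi$ be standard Gaussian in $\mathbb R^k$, and put $G_i=\langle a_i,\xi\rangle$.

Given margins $\mu_1,\dots,\mu_k>0$, call $z\in\mathbb R^k$ a *robust paradox* if for every $x\in X$ there is an $i$ with
$$(x_i=1\text{ and }z_i<\mu_i-\eta)\quad\text{or}\quad(x_i=0\text{ and }z_i>\mu_i+\eta).$$

**Lemma 7.** *Let $p_0\le p\le L$. Suppose that $X$ is irredundant, $\vec0\notin X$, and $k,|X|\le2^p$. For all positive margins, the probability $\delta$ that $G$ is a robust paradox is at least $2^{-\Phi-O(L+p^2/\log p)}$.*

*Proof.* Let $C_1$ be a large absolute constant. We may assume that
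$$\delta<2^{-\Phi-C_1(L+p\log p)}.\tag{5}$$
Apply Lemma 6 to the vectors $a_i/\mu_i$ with $\theta=2p$. Call the resulting set $S$, and put $s=|S|$.

**Step 1: Counting edges.** We claim that for every nonempty $R\subseteq S$ and every $j\in R$, there are at least $2^{|R|-1}$ $j$-edges. Since these edges are disjoint, the claim implies $|R|\le p$.

We use induction on $\rho=|R|$. The induction hypothesis gives $\rho-1\le p$. For $l\in R$, let $\tau_l$ be the distance from $a_l$ to the span of the other vectors indexed by $R$. Then
$$\tau_l\ge\max\{2p\mu_l,\ \sigma_{\rho-1}\}.$$
The first bound follows from Lemma 6(a). The second follows from (4) if $\rho=1$, and from the induction hypothesis and (2) otherwise.

Fix $j\in R$ and a pattern $y\in\{0,1\}^{R\setminus\{j\}}$. It suffices to find a $j$-edge that extends $y$.

*Step 1.1: Reaching $y$ on the $j$-th hyperplane.* Put $h=\sigma_{\rho-1}/(2p)$ and $\lambda=h/p$. By (3) and $\epsilon\le2^{-p}$, we have $\epsilon\le\lambda\le1/4$. Let $v$ be the vector in the span of $(a_l)_{l\in R}$ with
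$$\langle a_j,v\rangle=\mu_j,\qquad\langle a_l,v\rangle=\mu_l+(2y_l-1)h\quad(l\in R\setminus\{j\}).$$
Expanding in the dual basis gives $\|v\|\le\sum_{l\in R}(\mu_l+h)/\tau_l\le2$.

Choose orthonormal coordinates whose first axis points along $a_j$ and whose first $\rho$ axes span the vectors $(a_l)_{l\in R}$. Put $\xi'=(v_1,\xi_2,\dots,\xi_k)$, so that $\langle a_j,\xi'\rangle=\mu_j$. Let $E$ be the event that $|\xi_u-v_u|\le\lambda/2$ for $2\le u\le\rho$. By Lemma 5,
$$\Pr(E)\ge e^{-2}(\lambda/3)^{\rho-1}.$$
On $E$ we have $|\langle a_l,\xi'-v\rangle|\le h/2$ for $l\in R\setminus\{j\}$. So $\langle a_l,\xi'\rangle>\mu_l$ exactly when $y_l=1$.

*Step 1.2: Avoiding the other hyperplanes.* Conditionally on $E$, the variables $\xi_2,\dots,\xi_k$ are independent, and each has density at most $3/\lambda$. For $i\ne j$, by (4), one of the coordinates $2,\dots,k$ of $a_i$ has absolute value at least $\sqrt{\epsilon/(2k)}\ge\epsilon/\sqrt2$. Put $\zeta=\epsilon^4$. Then
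$$\Pr\big(\exists\, i\ne j:\ |\langle a_i,\xi'\rangle-\mu_i|\le\zeta\ \big|\ E\big)\le\frac{9k\zeta}{\lambda\epsilon}\le9\epsilon\le\frac12.$$
Call $\xi'$ *good* if $E$ holds and $|\langle a_i,\xi'\rangle-\mu_i|>\zeta$ for all $i\ne j$.

*Step 1.3: Crossing the hyperplane.* Fix a good $\xi'$. Let $\xi_1-v_1$ lie in $[\zeta/4,\zeta/2]$ or in $[-\zeta/2,-\zeta/4]$. Each of these two events has probability at least $\zeta/1000$, independently of $\xi'$.

On both intervals, $|G_i-\mu_i|>\eta$ for every $i$; for $i=j$ this uses (4). The outcome $(\mathbf 1[G_i>\mu_i])_i$ is constant on each interval. The two outcomes extend $y$ and differ only in coordinate $j$.

If no $j$-edge extends $y$, then for every good $\xi'$ one of the two outcomes is outside $X$. In that case, by (3),
$$\delta\ge\frac{e^{-2}}2\Big(\frac{\sigma_{\rho-1}}{6p^2}\Big)^{\rho-1}\frac{\epsilon^4}{1000}\ge2^{-\Phi-O(L+p\log p)}.$$
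This contradicts (5), and the claim follows.

**Step 2: Controlling the selected propositions.** By Step 1, $s\le p$, and (2) holds for every $j\in S$. Let $V$ be the span of $(a_j)_{j\in S}$. For $i\notin S$, write
$$a_i=\sum_{j\in S}\beta_{ij}a_j+u_i,\qquad u_i\perp V.$$
Inequality (2) and Lemma 6(b) give
$$\sigma_s|\beta_{ij}|\le\|u_i\|\le2p\mu_i.\tag{6}$$
Hence $\sqrt{\epsilon/2}\le\|a_i\|\le2p\mu_i(1+s/\sigma_s)$, which implies
$$\mu_i\ge\epsilon/(9p^2)>2\eta\qquad(i\notin S).\tag{7}$$

Now put $h=\sigma_s/(16p^2)$, and let $v\in V$ satisfy $\langle a_j,v\rangle=-h$ for all $j\in S$. By (2), $\|v\|\le sh/\sigma_s\le1$. Let $B$ be the event that the projection of $\xi$ onto $V$ lies in a fixed cube with centre $v$ and side $h/p$. If $s=0$, this is the sure event. Lemma 5 and (3) give
$$\Pr(B)\ge2^{-\Phi-O(p\log p)}.\tag{8}$$
On $B$, every $j\in S$ has $-3h/2\le G_j\le-h/2<\mu_j-\eta$.

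For $i\notin S$, put $b_i=u_i/\mu_i$ and $Y_i=\langle b_i,\xi\rangle$. Then $\|b_i\|\le2p$, and the family $(Y_i)$ is independent of $B$. By (6), on $B$ we have
$$|G_i/\mu_i-Y_i|\le p\cdot\frac{2p}{\sigma_s}\cdot\frac{3h}2\le\frac14.\tag{9}$$

**Step 3: The remaining propositions.** Apply Lemma 6 to $(b_i)_{i\notin S}$ with $\theta=1/K$, where $K=12\sqrt p$. Call the resulting set $U$. Put $M=\lceil p^{3/2}\rceil$ and $\lambda=1/(8pM^2)$.

*Case 3.1: $|U|\le M$.* Require the projection of $\xi$ onto the span of $(b_l)_{l\in U}$ to lie in a centred cube of side $\lambda$. This has probability at least $(\lambda/3)^M$, and it gives $|Y_l|\le1/(8M)$ for $l\in U$.

Require also that $|\langle w_i,\xi\rangle|\le1/8$ for all the residual vectors $w_i$ in Lemma 6(b). This fails with probability at most $2^{p+1}e^{-K^2/128}\le1/2$.

These two events and $B$ depend on mutually orthogonal subspaces, so they are independent. When all three hold, Lemma 6(b) gives $|Y_i|\le1/4$ for all $i\notin S$. By (9) and (7), $G_i\le\mu_i/2<\mu_i-\eta$ for these $i$. Thus $G_i<\mu_i-\eta$ for every $i$, which is a robust paradox because $\vec0\notin X$. Therefore
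$$\delta\ge\Pr(B)\,2^{-O(p^{3/2}\log p)}.$$

*Case 3.2: $|U|>M$.* Discard elements until $|U|=M$. This preserves property (a). Let $(v_l)_{l\in U}$ be twice the basis dual to $(b_l)_{l\in U}$, so that $\|v_l\|\le2K$. Put $g=\lceil3p/\log p\rceil$.

Let $J\subseteq U$ have size $2g$. Under uniform random signs, $\|\sum_{l\in J}\pm v_l\|^2$ has mean at most $8gK^2$. Fix a signed sum $v_J$ with $\|v_J\|^2\le8gK^2$. After reversing all signs if necessary, its set $J^+$ of positive signs has size at least $g$.

A given set of size at least $g$ lies in at most $\binom Mg$ of the sets $J$. The number of distinct sets $J^+$ is therefore at least
$$\binom M{2g}\Big/\binom Mg\ge\Big(\frac{M-2g}{2g}\Big)^g\ge p^{g/2}>2^p\ge|X|.$$
So we can choose $J$ such that no $x\in X$ restricts on $U$ to the indicator of $J^+$.

Require the projection of $\xi$ onto the span of $(b_l)_{l\in U}$ to lie in a cube with centre $v_J$ and side $\lambda$. This event is independent of $B$ and has probability at least $e^{-4gK^2}(\lambda/3)^M$. It puts each $Y_l$ within $1/4$ of $\langle b_l,v_J\rangle$. That number is $2$ on $J^+$, and is $0$ or $-2$ elsewhere on $U$.

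If $B$ also holds, (9) gives $G_l\ge3\mu_l/2$ on $J^+$ and $G_l\le\mu_l/2$ on $U\setminus J^+$. By (7), this is a robust paradox. Therefore
$$\delta\ge\Pr(B)\,2^{-O(p^2/\log p)}.$$

In both cases, (8) completes the proof. ∎

### A.3 Finitely many agents

Say that $\vec\pi\in\Pi^n$ *realizes* $\pi$ if $|\mathbb EN_i-n\pi[i]|\le1/\epsilon$ for all $i$. Every assignment realizes its average, which lies in $\mathrm{CH}(\Pi)$.

Conversely, every $\pi\in\mathrm{CH}(\Pi)$ is realized by some assignment. By Carathéodory's theorem, $\pi$ is a convex combination of at most $|X|\le1/\epsilon$ members of $\Pi$. Multiply the weights by $n$ and round each up or down so that the sum is $n$.

Theorem 3 therefore follows from the next lemma.

**Lemma 8.** *Let $2\le p\le L$, let $X$ be irredundant with $|X|\le2^p$, and let $n\ge C\epsilon^{-20}$. Every $\epsilon$-positive assignment that realizes a critical distribution produces a paradox with probability at least $2^{-\Phi-C(L+p^2/\log p)}$.*

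*Proof.* It suffices to treat $p\ge p_0$ and $n\ge\epsilon^{-20}$. If $p<p_0$, replace $p$ by $p_0$ and $\epsilon$ by $\min\{\epsilon,2^{-p_0}\}$. The resulting bound is $2^{-O(L)}$, which is enough.

Negate propositions so that the inconsistent refinement is $\vec0$. For each $x\in X$, select a coordinate with $x_i=1$, and project onto the selected coordinates. The projected agenda is irredundant, excludes $\vec0$, and has $k\le2^p$ propositions. The projected distributions are $\epsilon$-positive, and a paradox for the projection is a paradox for $X$. So we may work with the projection.

Put
$$Z_i=\frac{N_i-\mathbb EN_i}{\sqrt n},\qquad\nu_i=\frac{q_in-\mathbb EN_i}{\sqrt n},\qquad\mu_i=\nu_i+\frac\eta2.$$
Since $\nu_i\ge-1/(\epsilon\sqrt n)>-\eta/2$, the margins $\mu_i$ are positive. Proposition $i$ is accepted if $Z_i>\nu_i$ and rejected if $Z_i<\nu_i$. Hence the profile is a paradox whenever $Z$ is within distance $\eta/4$ of a robust paradox.

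We use Zaitsev's theorem [13] in the following form. Let $Z$ be a sum of independent centred vectors in $\mathbb R^k$, each of norm at most $\tau$. Let $G$ be centred Gaussian with the same covariance. There is an absolute constant $c$ such that, for every Borel set $A$ with $\lambda$-neighbourhood $A^\lambda$,
$$\Pr(Z\in A^\lambda)\ge\Pr(G\in A)-ck^{5/2}\exp\Big(-\frac{\lambda}{ck^{5/2}\tau}\Big).$$

Here $\tau=\sqrt{k/n}$, $k\le1/\epsilon$ and $\lambda=\epsilon^5/4$. The error is at most $c\epsilon^{-5/2}\exp(-\epsilon^{-2}/(4c))$. The lower bound of Lemma 7 is at least $2^{-O(L^2)}$. For large $p_0$, the error is less than half of that bound, and the lemma follows. ∎

## B Proof of Theorem 1

Each $N_i$ is a sum of independent Bernoulli variables, with variance $\sigma^2$ between $\epsilon n/2$ and $n/4$. The local limit theorem for such sums (see [14]) states that
$$\sup_{z\in\mathbb Z}\Big|\sigma\Pr(N_i=z)-\varphi\Big(\frac{z-\mathbb EN_i}\sigma\Big)\Big|=O(1/\sigma),\tag{10}$$
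where $\varphi$ is the standard normal density.

Let $\mathcal A$ be the set of critical distributions on $X$, and let $\mathcal B_n$ be the set of $n$-split ones. Both sets are closed, and $\mathcal B_n$ takes only finitely many values as $n$ varies.

**Step 1: Upper bounds.** The outcome of a profile is a refinement of its empirical distribution $\hat\pi$. Twins receive different values only at a tie. Hence every paradox has $\hat\pi\in\mathcal A\cup\mathcal B_n$.

By (10), $\Pr(\hat\pi\in\mathcal B_n)=O(n^{-1/2})$ for every assignment. By Hoeffding's inequality, $\hat\pi$ is farther than any fixed distance from its mean with probability $e^{-\Omega(n)}$.

Under $\kappa_2$, the compact set $\mathrm{CH}(\Pi)$ has positive distance from $\mathcal A\cup\mathcal B_n$, so $\mathrm{DP}^{\max}(n)\le e^{-\Omega(n)}$. Under $\kappa_4$, it has positive distance from $\mathcal A$, so $\mathrm{DP}^{\max}(n)=O(n^{-1/2})$.

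Under $\kappa_3$ or $\kappa_5$, fix a witness $\pi$ for each value of $\mathcal B_n$, and round it as in Section A.3. The average of the resulting assignment is within $O(1/n)$ of $\pi$. The same two bounds follow for $\mathrm{DP}^{\min}(n)$.

**Step 2: Lower bounds.** If $\kappa_1$ fails, every assignment produces a paradox with probability at least $\epsilon^n$.

If an assignment realizes an $n$-split distribution, the relevant twins are tied with probability $\Omega(n^{-1/2})$ by (10). They then receive different values, which is a paradox.

Finally, suppose that an assignment realizes a critical distribution $\pi$, with witnessing refinement $\alpha$.

*Case 2.1: $\alpha$ gives equal values to all identical propositions.* Keep one proposition from each class of identical ones. The projected agenda is irredundant, and the projection of $\alpha$ is inconsistent. Lemma 8, applied with $p=L$ after decreasing $\epsilon$ to at most $1/4$, gives a constant lower bound.

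*Case 2.2: some identical propositions $i,j$ have $\alpha_i=1$ and $\alpha_j=0$.* Then $q_i\le\pi[i]\le q_j$. They are not twins, so $q_i<q_j$. The event $q_in<N_i<q_jn$ is a paradox. This interval has length $\Theta(n)$, and $\mathbb EN_i$ is within $1/\epsilon$ of it. By the Berry–Esseen theorem, the event has probability at least $1/2-o(1)$.

These bounds are uniform over assignments. The max-adversary can realize any point of $\mathrm{CH}(\Pi)$, and the min-adversary must realize some point of it. Together with Step 1, this gives every case of the theorem. ∎

## C Proofs of Theorem 2 and Corollary 4

**Step 1: The lower bound on $\gamma^{\min}$.** If $\kappa_5$ fails, every assignment falls under Case 2.1 or Case 2.2 of Appendix B. In the first case, apply Lemma 8 with the given $p$. In the second, the probability is at least $1/2-o(1)$.

**Step 2: The lower bound on $\gamma^{\max}$.** Fix a critical $\pi\in\mathrm{CH}(\Pi)$ with witnessing refinement $\alpha$. By the same two cases, we may assume that $X$ is irredundant.

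Round one fixed convex representation of $\pi$ for each $n$. By the central limit theorem, $((N_i-n\pi[i])/\sqrt n)_i$ converges to a centred Gaussian $G$ whose covariance $\Sigma$ satisfies (1). Let $T=\{i:\pi[i]=q_i\}$. With probability tending to $1$, the outcome agrees with $\alpha$ outside $T$.

Let $X'$ consist of the judgements in $X$ that agree with $\alpha$ outside $T$. If $X'$ is empty, the probability of a paradox tends to $1$. Otherwise, choose a minimal $S\subseteq T$ such that the projection $Y$ of $X'$ onto $S$ is not the whole cube. Such a set exists because $\alpha\notin X$. Put $t=|S|\ge1$, and negate propositions so that $\vec1\notin Y$. Then
$$\liminf_n\mathrm{DP}^{\max}(n)\ge\Pr(G_i>0\text{ for all }i\in S).$$
By minimality, $Y$ meets every edge of $\{0,1\}^S$. Hence $|Y|\ge2^{t-1}$ and $t\le p+1$.

We claim that $\Sigma_S\succeq c_02^t\epsilon I$ for an absolute constant $c_0>0$. For $t\le2$, this follows from (4). For $t\ge3$, by (1), it suffices to show that
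$$\sum_{y\in Y}(c\cdot y-b)^2=\Omega(2^t)\qquad\text{whenever }\|c\|=1,\ b\in\mathbb R.$$

- Suppose that every $|c_i|$ is at most $1/100$. By the Berry–Esseen theorem, at most a quarter of the cube satisfies $|c\cdot y-b|\le1/10$. So at least $2^t/4$ points of $Y$ contribute at least $1/100$ each.
- Otherwise, choose three coordinates, including one with $|c_i|>1/100$. Partition the cube into $2^{t-3}$ subcubes in these three directions. In each subcube, $Y$ meets every edge, so it either has at least five points or is a parity class. In both cases it lies in no plane. There are only finitely many such configurations, so by compactness each subcube contributes at least an absolute constant.

This proves the claim. Put $\sigma^2=c_02^t\epsilon$. Hadamard's inequality gives $\det\Sigma_S\le1$, and the claim gives $z^{\mathsf T}\Sigma_S^{-1}z\le t$ on $[0,\sigma]^t$. The density of $G_S$ on this box is therefore at least $5^{-t}$. Since $t\le p+1$,
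$$\liminf_n\mathrm{DP}^{\max}(n)\ge(\sigma/5)^t\ge2^{-t(L-t)/2-O(t)}\ge2^{-\Phi-O(L)}.$$

**Step 3: An orthant estimate.**

**Lemma 9.** *Let $t\ge2$, and let $G=G'+G''$ be a sum of independent centred Gaussian vectors in $\mathbb R^t$. Suppose that $G'$ is supported on $\vec1^{\,\perp}$ and has covariance at least $I/2$ there. Suppose also that $W=\sum_iG_i$ has variance at most $t\lambda$. Then*
$$\Pr(G_i>0\text{ for all }i)\le2^t\lambda^{(t-1)/2}.$$

*Proof.* Condition on $G''$, which determines $W$. The event is impossible if $W\le0$. Otherwise it confines $G'$ to a simplex of volume $\sqrt t\,W^{t-1}/(t-1)!$. The density of $G'$ is at most $0.57^{t-1}$. Also,
$$\mathbb E|W|^{t-1}\le\big(t(t-1)\lambda\big)^{(t-1)/2},\qquad(t-1)!\ge\big((t-1)/e\big)^{t-1}.$$
So the probability is at most $\sqrt{et}\,(0.57e)^{t-1}\lambda^{(t-1)/2}\le2^t\lambda^{(t-1)/2}$. ∎

**Step 4: The matching example.** Let $t$ be the largest even integer that is at most $\min\{p,L/2\}$, or let $t=2$ if $L<4$. Take $t$ premises, their conjunction as the conclusion, and the majority rule with any tie-breaking. This agenda is irredundant and has $2^t\le2^p$ judgements.

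Put $\lambda=2^t\epsilon\le1$. Under $\pi$, the premises are uniform on $\{0,1\}^t$ with probability $\lambda$. Otherwise they are uniform on the *middle layer*, the set of strings with exactly $t/2$ ones. Let $\Pi=\{\pi\}$, which is $\epsilon$-positive.

Each premise has probability $1/2$, and the conclusion has probability $\epsilon<1/2$. Thus $(1,\dots,1,0)$ is an inconsistent refinement, and both adversaries are in the $\Theta(1)$ case. With probability tending to $1$, the conclusion is rejected. When it is rejected, a paradox occurs exactly when all premises are accepted.

Code the premises by $\pm1$. Their covariance has eigenvalue $\lambda$ along $\vec1$, and eigenvalue $\lambda+(1-\lambda)t/(t-1)\ge1$ on $\vec1^{\,\perp}$. By the central limit theorem and Lemma 9, the limiting probability of a paradox is at most
$$2^t\lambda^{(t-1)/2}=2^{\,t-(t-1)(L-t)/2}\le2^{-\Phi+O(L)}.$$
This completes the proof of Theorem 2. ∎

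**Step 5: Impartial culture.** The limit in Corollary 4 exists by the central limit theorem, because every proposition has positive variance. It is $0$ outside the $\Theta(1)$ case of Theorem 1. In that case, the lower bound is Theorem 2 with $\epsilon=1/m$ and $p=L=\log m$.

For the construction, let $t\ge4$ be the largest even integer that is at most $\frac12\log m$. Form a list of $m$ strings in $\{0,1\}^t$. First include every nonconstant string once. Then fill the remaining positions with complementary pairs from the middle layer, using the pairs as evenly as possible.

Each list entry is a judgement on $t$ main propositions. For each entry that repeats an earlier one, add a new proposition that is true in that entry only. This gives an irredundant agenda with exactly $m$ judgements.

Under impartial culture, each main proposition has probability $1/2$. With probability tending to $1$, majority rejects all the added propositions. When it does, the outcome is inconsistent exactly when its main part is constant. In particular, the uniform distribution is critical, so the limit is positive.

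Code the main propositions by $\pm1$. Complete copies of the middle layer make up at least $m-2^{t+1}\ge m/2$ entries of the list. Their contribution to the covariance is supported on $\vec1^{\,\perp}$ and is at least $I/2$ there. The other entries contribute a positive semidefinite matrix. Each string outside the middle layer occurs at most once, so the sum of the coordinates has variance at most $t2^t/m$.

By Lemma 9 and symmetry, the limiting probability of a paradox is at most
$$2^{t+1}(2^t/m)^{(t-1)/2}\le m^{-\frac18\log m+O(1)}.$$
This completes the proof of Corollary 4. ∎
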